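\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\E}{{\bf E}\,}
\newcommand{\Prb}{{\bf Pr}}
\newcommand{\R}{{\bf R}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cS}{{\mathcal S}}

\title{Sharp tail thresholds for the sign of the tilt\\ of a lattice sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tilt $T_n$ of an integer-valued random variable $X$ with mean~0 is the
probability that a sum of $n$ IID copies is positive, minus the probability
that it is negative. We show that the condition $\E e^{\lambda|X|}<\infty$
forces the sign of $T_n$ to be eventually periodic exactly when
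$\lambda\ge 0.4438\ldots$; for every smaller $\lambda$ the signs of
$T_1,T_4,T_7,\ldots$ can be prescribed at will. We also find the threshold
for each span and congruence class. For span~1, and tail weights that are
eventually convex in $\log x$, it is the Denjoy--Carleman condition, and
beyond it every sequence of signs occurs.
\end{abstract}

Throughout, $X$ is a nonconstant integer-valued random variable with mean~0,
not necessarily bounded. Write $X[n]$ for a sum of $n$ independent copies,
and put $\mu_k=\E X^k$ and $\sigma^2=\mu_2$. The {\em tilt} after $n$ rolls is
\[
T_n=\Prb(X[n]>0)-\Prb(X[n]<0).
\]
Let $a+b\Z$ be the sparsest arithmetic progression that carries $X$; then
$b$ is the {\em span} and $a$ the {\em shift}. For $0\le c<b$ put
\[
N_c=\{n\ge1: na\equiv c \bmod b\}.
\]
Signs take values in $\{-1,0,1\}$. Borrowing a word from Buhler, Gamst,
Graham and Hales \cite{BGGH}, we say that {\em asymptopia arrives} on $N_c$
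if $\sgn(T_n)$ is the same for all large $n\in N_c$.

For bounded $X$, those authors give explicit error bounds in the limit
\[
\lim_{n\in N_c}\sqrt{2\pi n}\;T_n=L(c):=
\frac{(-c)\bmod b-c\bmod b}{\sigma}-\frac{\mu_3}{3\sigma^3},
\]
and hence an explicit arrival time when $L(c)\ne0$. They set aside the case
$L(c)=0$, and they ask about more general random variables. The limit itself
is due to Esseen \cite{Esseen} and needs only a third moment, so only a class
with $L(c)=0$ can misbehave. We show that on such a class the signs can be
completely arbitrary, and we find exactly how light the tails must be to
prevent this.

\begin{theorem}\label{thm:const}
Let $\lambda_0=0.4438\ldots$ be defined by
\[
\int_0^{e^{-\lambda_0}}\frac{dv}{1+v^3}=\frac{\pi}{\sqrt{27}}.
\]
If $X$ is integer-valued with mean $0$ and $\E e^{\lambda_0|X|}<\infty$, then
asymptopia arrives on every $N_c$. If $\lambda<\lambda_0$, then every
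sequence of signs occurs as $(\sgn T_{3k+1})_{k\ge0}$ for some such variable
satisfying only $\E e^{\lambda|X|}<\infty$.
\end{theorem}

This follows from two theorems that treat one class at a time. The answer
depends on whether the first term of $L(c)$, the lattice correction, is
present. It is present when $2c\not\equiv0 \bmod b$. In that case put
$\gamma=\min(c,b-c)/b$, so that $0<\gamma<1/2$, and define $R_+$ and $R_-$ by
\begin{equation}\label{eq:R}
\int_{R_+}^\infty\frac{ds}{s^\gamma(s-1)}=\pi\cot\pi\gamma,
\qquad
\int_{R_-}^\infty\frac{ds}{s^\gamma(s+1)}=\frac{\pi}{2\sin\pi\gamma}.
\end{equation}
Both numbers will turn out to exceed 1. Let $R=\min(R_+,R_-)$.

\begin{theorem}\label{thm:main}
Fix $a,b,c$ with $2c\not\equiv0\bmod b$, and consider variables $X$ with
mean~$0$, span~$b$ and shift~$a$.
\begin{enumerate}
\item If $\E R^{|X|/b}<\infty$, then asymptopia arrives on $N_c$.
\item If $1<R_0<R$ and $(\eps_n)$ is any sequence of signs, then there is an
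$X$ with $\E R_0^{|X|/b}<\infty$ and $\sgn(T_n)=\eps_n$ for all $n\in N_c$.
\end{enumerate}
\end{theorem}

Without a lattice correction, the threshold lies at tails slightly heavier
than exponential. By a {\em weight} we mean a continuous nondecreasing
function $\omega$ on $[0,\infty)$ such that $\omega(0)=0$ and $\omega(e^s)$
is convex for large~$s$.

\begin{theorem}\label{thm:sym}
Fix $a,b,c$ with $2c\equiv0\bmod b$ and a weight $\omega$, and consider
variables $X$ with mean~$0$, span~$b$, shift~$a$ and
$\E e^{\omega(|X|)}<\infty$.
\begin{enumerate}
\item If $\int_1^\infty\omega(x)x^{-2}dx=\infty$, then asymptopia arrives on
$N_c$ for every such~$X$.
\item If the integral converges and $(\eps_n)$ is any sequence of signs, then
there is such an $X$ with $\sgn(T_n)=\eps_n$ for all $n\in N_c$.
\end{enumerate}
\end{theorem}

For span 1 the class $N_0$ contains every $n$. So there is a walk with mean~0
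and all moments finite that is more likely positive than negative exactly at
the prime times. The same construction gives unbounded dice that realize any
infinite sequence of tournaments (Corollary~\ref{cor:tour}). In \cite{BGH},
bounded dice were constructed that realize each tournament for some number of
rolls.

Lattice Edgeworth expansions have since been obtained by Stein's method under
a fourth moment \cite{FL}, and to all orders for bounded summands with
different laws \cite{DH}. Such expansions have errors that are powers of $n$,
while the prescribed tilts in our examples are exponentially small. Thus no
expansion of any order can decide their signs. The closest work in spirit
that we know is Larsen's \cite{Larsen}, which asks what the return
probabilities of a bounded walk reveal about its steps.
Part~1 of Theorem~\ref{thm:sym} is a routine consequence of Carleman's
criterion, and part~2 starts from the classical device of changing a
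characteristic function away from the origin \cite[XV.2]{Feller}. We know of
no earlier version of Theorem~\ref{thm:main}, nor of a construction with an
arbitrary infinite sequence of signs.

Section 1 collects the tools. Section 2 proves Theorem~\ref{thm:main}, and
Section~3 proves Theorem~\ref{thm:sym}. Section~4 deduces
Theorem~\ref{thm:const} and gives examples.

\section{Preliminaries}

Replacing $X$ by $-X$ negates $T_n$, $a$ and $c$. We therefore assume from
now on that $0\le c\le b/2$.

\subsection{The tilt as an integral}

We need two variants of the inversion formula in \cite{BGGH}.

Suppose first that $c=0$ or $c=b/2$, and put $k(t)=\cot(t/2)$ or
$k(t)=1/\sin(t/2)$ respectively. For $j\in c/b+\Z$ the Dirichlet kernel gives
$\int_0^\pi\sin(jt)k(t)\,dt=\pi\sgn(j)$. With $g(t)=\E e^{itX/b}$ it follows
that
\begin{equation}\label{eq:sym}
T_n=\frac1\pi\int_0^\pi\im\bigl(g(t)^n\bigr)\,k(t)\,dt,\qquad n\in N_c.
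\end{equation}

Suppose next that $0<c<b/2$. Put $\gamma=c/b$, $\theta=1-\gamma$, and
\[
G(z)=\E z^{X/b},\qquad \Omega(z)=\int_0^z\frac{s^{-\gamma}}{1-s}\,ds.
\]
For $n\in N_c$ the function $G^n\Omega'$ is single-valued and real on the real
axis. For $|z|<1$ it is the product of $\sum_j\Prb(X[n]=c+jb)z^j$ and
$1+z+z^2+\cdots$. Hence, if $r<1$ and $G(r)<\infty$,
\begin{equation}\label{eq:contour}
\frac{1-T_n}{2}=\Prb(X[n]<0)=\frac1{2\pi i}\oint_{|z|=r}G(z)^n\,\Omega'(z)\,dz,
\qquad n\in N_c.
\end{equation}

\subsection{A conformal map}

The function $\Omega$ is a Schwarz--Christoffel map. It takes the upper
half-plane conformally onto the slanted half-strip
\[
D=\{\zeta: 0<\im\zeta<\pi,\ 0<\arg\zeta<\pi\theta\},
\]
whose finite vertices are $0$ and
\[
V=\Omega(\infty)=\frac{\pi e^{i\pi\theta}}{\sin\pi\gamma}
=-\pi\cot\pi\gamma+i\pi .
\]
Values of $\Omega$ on the real axis are limits from above. The interval
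$(0,1)$ goes to the bottom side, $(1,\infty)$ to the top side, and
$(-\infty,0)$ to the segment $(0,V)$. We have
\begin{align}
\Omega(z)&=-\log(1-z)+\mbox{real constant}+o(1) &&(z\to1),\label{eq:at1}\\
\Omega(z)-V&\sim z^{-\gamma}/\gamma &&(z\to\infty).\label{eq:atinf}
\end{align}
The definitions (\ref{eq:R}) say that $R_+>1$ and
\[
\Omega(R_+)=i\pi,\qquad \Omega(-R_-)=V/2 .
\]
Thus $\Omega(\iota(x))=\Omega(x)-i\pi$ defines a decreasing real-analytic
diffeomorphism $\iota$ from $(1,R_+)$ onto $(0,1)$. Let $\Gamma$ be the
preimage of the midline $D\cap\{\im\zeta=\pi/2\}$. It is an open analytic arc
from $1$ to $-R_-$.

\begin{lemma}\label{lem:geom}
We have $R_->1$, and $\im\Omega<\pi/2$ on the upper half of the unit disc.
The arc $\Gamma$ lies in $1<|z|<R_-$. Also $\iota(x)<1/x$ for $1<x<R_+$.
\end{lemma}

\begin{proof}
For $r\ge1$ and $0<t\le\pi$,
\[
\frac{d}{dt}\im\Omega(re^{it})
=\frac{r^\theta(\cos\theta t-r\cos\gamma t)}{|1-re^{it}|^2}<0 .
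\]
On the unit semicircle $\im\Omega$ therefore decreases from the limit $\pi/2$
given by (\ref{eq:at1}). This shows that $R_->1$, and the maximum principle
gives the bound in the half-disc. If $r\ge R_-$ and $t<\pi$ then
$\im\Omega(re^{it})>\im\Omega(-r)\ge\pi/2$, which locates~$\Gamma$.

Finally, $\Omega(1/x)-\re\Omega(x)$ tends to $0$ as $x\downarrow1$, and its
derivative is $(x^{-\gamma}-x^{\gamma-1})/(x-1)>0$. So
$\Omega(1/x)>\Omega(\iota(x))$.
\end{proof}

\subsection{Facts about smooth functions}

The following standard facts about Denjoy--Carleman classes are needed only
for Theorem~\ref{thm:sym} and Corollary~\ref{cor:tour}; compare
\cite[\S\S1.3, 8.4]{Hormander}. Write
$\widehat H(\xi)=\frac1{2\pi}\int H(t)e^{-i\xi t}dt$.

\begin{lemma}\label{lem:class}
Let $\omega$ be a weight with $\int_1^\infty\omega(x)x^{-2}dx<\infty$, and put
$\omega_1(x)=\omega(x)+\sqrt x$. There is a class $\cS$ of smooth functions
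on open subsets of $\R$, defined by a local condition, with these properties.
\begin{enumerate}
\item It contains the real-analytic functions. It is closed under sums,
products, conjugation, and $h\mapsto h\circ y$ for real-analytic $y$.
\item It contains probability densities with arbitrarily short support, and a
real function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on
$[1,\infty)$.
\item If $H\in\cS$ has compact support, then
$\widehat H(\xi)=O(e^{-\omega_1(A|\xi|)})$ for every $A>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k\ge1$ define $a_k$ by $\omega_1(a_k)=k$. Then
$\sum1/a_k=\int_0^\infty\lfloor\omega_1(x)\rfloor x^{-2}dx$ is finite. For
$j\ge1$ choose $k_j$ with $\sum_k1/a_{\max(k,k_j)}\le2^{-j}$, and set
\[
B_0=1,\qquad 1/B_k=\sum_{j\ge1}1/a_{\max(k,k_j)}\quad(k\ge1).
\]
Then $B_k$ is nondecreasing, $B_k=o(a_k)$, and $\sum_{k\ge1}1/B_k\le1$, so
that $B_k\ge k$. Let $\cS$ consist of the functions that locally satisfy
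$|h^{(k)}|\le C^{k+1}B_k^k$ for some $C$ and all~$k$.

In part 1, products are handled by Leibniz's rule. To bound
$(h\circ y)^{(k)}(t)$, replace $h$ by its Taylor polynomial of degree $k$ at
$y(t)$ and apply Cauchy's estimate on a fixed disc about~$t$. The result is at
most $C_1^{k+1}\sum_{j\le k}B_k^j\,k!/j!$, and $k!/j!\le B_k^{k-j}$.

For part 2, let $\varphi$ be the convolution of the uniform densities on
$[0,\delta/B_k]$, $k\ge0$. It is supported in $[0,2\delta]$ and satisfies
$|\varphi^{(k)}|\le2^k\delta^{-k-1}B_0\cdots B_k$
\cite[Theorem 1.3.5]{Hormander}. For $\delta\le1/2$ its primitive serves
as~$\chi$.

For part 3, integrate by parts $k=\lfloor\omega_1(A|\xi|)\rfloor$ times.
Since $A|\xi|\ge a_k$, this gives
$|\widehat H(\xi)|\le C(CAB_k/a_k)^k=O(e^{-k})$.
\end{proof}

\section{Main Theorem}

In this section $0<c<b/2$, and we prove Theorem~\ref{thm:main}.

\subsection{Proof Outline}

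If asymptopia fails to arrive, then every term in the asymptotic expansion of
$T_n$ must vanish. This forces $G$ to be a function of $e^{-2\Omega}$ near
$z=1$. Continuing that relation along the real axis produces the bound $R_+$,
and continuing it along $\Gamma$ produces $R_-$.

For the converse we build $G$ from the solution $U$ of
$\Omega(U(z))=2\Omega(z)$. The factor 2 makes (\ref{eq:contour}) exactly
$1/2$. The model is the familiar fact that a fair coin shows $n$ heads before
$n$ tails with probability $1/2$. That is the limiting case $\gamma=0$, in
which $U=z(2-z)$ and $G=1/U$. We then perturb the equation for $U$, with one
free parameter for each $n\in N_c$. Most of the work lies in showing that the
coefficients of $G$ are positive.

\subsection{Forcing arrival}

Assume $\E R^{|X|/b}<\infty$. Near $z=1$ there is an analytic coordinate $w$,
real and increasing on the real axis, with $G=e^{w^2/2}$. Write
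\[
-d\Omega=\Bigl(\frac1w+\sum_{j\ge0}\beta_jw^j\Bigr)dw,\qquad \beta_j\in\R.
\]
Since $b$ is the span, $|G|<1$ on the unit circle away from $1$. Deform the
contour in (\ref{eq:contour}) so that near $1$ it follows $w=iy$,
$|y|\le y_0$, indented to the left of the pole, and so that elsewhere
$|G|\le e^{-\delta}$ for some $\delta>0$. The indentation contributes $1/2$
and the odd terms cancel, leaving
\[
T_n=\frac1\pi\int_{-y_0}^{y_0}e^{-ny^2/2}\sum_{j\ge0}(-1)^j\beta_{2j}y^{2j}\,dy
+O(e^{-\delta n}),\qquad n\in N_c .
\]
If $\beta_{2j}$ is the first nonzero coefficient here, then $n^{j+1/2}T_n$ has
a nonzero limit on $N_c$, and asymptopia arrives.

Suppose instead that every $\beta_{2j}$ vanishes. Then $e^{-2\Omega}$ is $w^2$
times a real power series in $w^2$ with nonzero constant term. Hence
\begin{equation}\label{eq:inv}
G=\Phi(e^{-2\Omega})\quad\mbox{near } z=1
\end{equation}
for a convergent real power series $\Phi$. There are two cases.

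{\em Case $R=R_+$.} The function $G\circ\iota^{-1}$ is real-analytic and
bounded on $(0,1)$, and by (\ref{eq:inv}) it agrees with $G$ near $1$. By
Pringsheim's theorem, a power series with nonnegative coefficients is singular
at the positive point of its circle of convergence. Applied to the terms of
$G$ with negative exponent, this shows that $G$ converges on all of $(0,1)$
and equals $G\circ\iota^{-1}$ there. But $X$ takes a negative value, so
$G(x)\to\infty$ as $x\to0$. This case is therefore impossible.

{\em Case $R=R_-$.} By Lemma~\ref{lem:geom}, $G$ is analytic along $\Gamma$
and continuous up to its end $-R_-$. Since $e^{-2\Omega}$ is real on $\Gamma$,
(\ref{eq:inv}) shows that $G$ is real on the beginning of $\Gamma$, and hence
on all of it. By (\ref{eq:contour}) and conjugate symmetry,
\[
\Prb(X[n]<0)=\frac1\pi\im\int G^n\,d\Omega
\]
along any path in the upper half of the annulus $1/R<|z|\le R$ from a point of
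$(1/R,1)$ to the negative axis. For large real $K$, use the path on which
$\Omega$ runs straight from $K$ to $K+i\pi/2$ and then straight to $V/2$. The
second piece lies on $\Gamma$, so its contribution to the integral is real.
On the first piece $G\to1$ uniformly as $K\to\infty$. Thus
$\Prb(X[n]<0)=1/2$, and $T_n=0$ for all $n\in N_c$.

This proves part 1.

\subsection{Doubling $\Omega$}

We turn to part 2. Fix $z_+$ with $R_0<z_+<R$, put $z_-=\iota(z_+)$, and
define $q\in(0,1)$ by $\Omega(q)=2\Omega(z_-)$. By Lemma~\ref{lem:geom},
$z_-<1/R_0$.

\begin{lemma}\label{lem:U}
The function $U=\Omega^{-1}(2\Omega)$ on the upper half of the unit disc
extends holomorphically to $|z|<R$. It is real on the real axis, $U(1)=1$,
and $U'(1)=0$. Moreover $U-q=(z-z_-)e^{-\Lambda}$ for $|z|<z_+$, where
\begin{equation}\label{eq:Lambda}
\Lambda(z)=\Lambda_0+\int_\R\Bigl(\frac1{s-z}-\frac1s\Bigr)\rho(s)\,ds,
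\qquad \Lambda_0\in\R.
\end{equation}
Here $\rho$ is bounded and nonnegative, $\rho=0$ on $(-R_-,z_+)$, and
$\rho\ge1$ on $(z_+,\infty)$. On $(-\infty,-R_-)$ the oscillation
$\Delta=\sup\rho-\inf\rho$ is less than~$1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:geom}, $2\Omega$ maps the half-disc into $D$, so $U$ is
defined there. On $D$ put
\[
\ell=\log(\Omega^{-1}-q),\qquad 0<\im\ell<\pi.
\]
The boundary value of $\im\ell$ is $\pi$ on $(0,V)$ and on $(0,\Omega(q))$.
It is $0$ on $(\Omega(q),\infty)$ and on the top side. We will continue
$\ell$ to the dilate $2D$. Up to common edges, this region is the union of
$D$, the mirror image $D^*$ of $D$ in its top side, and the triangle with
vertices $V$, $2\pi i$, $2V$.

Schwarz reflection continues $\ell$ to $D^*$. For the triangle, write
$\zeta=V+re^{i\psi}$. The sector $0<r\le|V|$, $-\pi\gamma<\psi<0$ lies in $D$,
and $\im\ell$ is constant on each of its two open radial sides. Repeated
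reflection therefore continues $\ell$ to $0<r<|V|$, $0\le\psi\le\pi$, with
\[
j\le-\im\ell/\pi\le j+1\qquad\mbox{for}\quad
j\pi\gamma\le\psi\le(j+1)\pi\gamma .
\]
Apart from its vertices, the triangle lies in $r<|V|$,
$\pi\gamma\le\psi\le\pi\theta$. So $\im\ell$ is bounded on $2D$ and is at
most $-\pi$ on the triangle.

Consider the side $(V,2V)$, where $\psi=\pi\theta$. If $\theta/\gamma$ is an
integer, then $\im\ell$ is constant there. Otherwise $-\im\ell/\pi$ lies
strictly between two consecutive integers, and so do its limits at both ends.
Indeed the limit at $V$ is $\theta/\gamma$ by (\ref{eq:atinf}), and $2V$
reflects to an interior point of~$D$. In either case the oscillation of
$\im\ell$ on this side is less than~$\pi$.

Now put $\Lambda(z)=\log(z-z_-)-\ell(2\Omega(z))$ on the upper half-plane.
Its imaginary part is bounded. Away from finitely many points it has
continuous boundary values $\pi\rho(s)$, as follows.
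\[
\begin{array}{llll}
s & 2\Omega(s) & \im\ell & \rho(s)\\ \hline
(-\infty,-R_-) & (V,2V) & \le-\pi & 1-\im\ell/\pi\\
(-R_-,z_-) & (V,0]\cup[0,\Omega(q)) & \pi & 0\\
(z_-,1) & (\Omega(q),\infty) & 0 & 0\\
(1,z_+) & 2\pi i+(\Omega(q),\infty) & 0 & 0\\
(z_+,R_+) & 2\pi i+(0,\Omega(q)) & -\pi & 1\\
(R_+,\infty) & (2\pi i,2V) & \le-\pi & \ge1
\end{array}
\]
A bounded harmonic function is the Poisson integral of its boundary values,
which gives (\ref{eq:Lambda}).

Adding $\log(1-z/z_+)$ to $\Lambda$ subtracts 1 from $\rho$ on $(z_+,\infty)$,
and so leaves a function holomorphic in $|z|<R$. Hence
$q+(z-z_-)e^{-\Lambda}$ is the required extension of $U$. It maps $(0,1)$
increasingly onto itself, and the reflection gives $U(x)=U(\iota(x))$ for
$1<x<R$. So $U$ has a local maximum $U(1)=1$.
\end{proof}

\subsection{Making the coefficients positive}

Choose $\nu\in-a/b+\Z$ with $\nu(1-\Delta)\ge2$. Let $M\ge0$ be the integer
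part of the infimum of $\nu\rho$ on $(-\infty,-R_-)$. On that interval
$0\le\nu\rho-M\le\nu\Delta+1$. Since
\[
\log(1+z/R_-)=\int_{-\infty}^{-R_-}\Bigl(\frac1{s-z}-\frac1s\Bigr)ds,
\]
Lemma~\ref{lem:U} gives, on the annulus $z_-<|z|<z_+$,
\begin{equation}\label{eq:F0}
F_0(z):=\Bigl(\frac{(1-q)z}{U(z)-q}\Bigr)^{\nu}
=C\Bigl(1-\frac{z_-}z\Bigr)^{-\nu}\Bigl(1+\frac z{R_-}\Bigr)^M
\exp\Bigl(\sum_{j\ge1}\kappa_jz^j\Bigr).
\end{equation}
Here $C>0$, and
\begin{align}
\kappa_j&=\int_{z_+}^\infty\frac{\nu\rho(s)}{s^{j+1}}\,ds
+\int_{-\infty}^{-R_-}\frac{\nu\rho(s)-M}{s^{j+1}}\,ds\notag\\
&\ge\frac{\nu z_+^{-j}-(\nu\Delta+1)R_-^{-j}}{j}\ \ge\ \frac{z_+^{-j}}{j}.
\label{eq:kappa}
\end{align}
Thus every factor in (\ref{eq:F0}) has nonnegative coefficients, and
(\ref{eq:kappa}) leaves room for a perturbation.

\subsection{Inserting the signs}

For $n\in N_c$ the number $\nu n-\theta$ is a positive integer. So
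\[
u^{-\theta}(u-q)^{\nu n}=u^{\nu n-\theta}(1-q/u)^{\nu n}
\]
is single-valued off $[0,q]$ and has a pole at infinity. Let $P_n$ be the real
polynomial with $P_n(q)=0$ that differs from it by a function bounded at
infinity. (These are Faber-type polynomials.)

Fix $r$, $R_1$ and $K$ with $z_-<r<1$, $z_+<R_1<R$ and
$K=2+\max_{|z|\le R_1}|U(z)|$. Put
\[
P=-\sum_{n\in N_c}\delta_n\eps_nP_n,\qquad \Psi(u)=\Omega(u)+u^\theta P(u).
\]
By taking the numbers $\delta_n\in(0,1)$ small enough, we can make this series
converge uniformly on $|u|\le K+2$, with a sum as small as we please.

We solve $\Psi\circ\phi=\Omega$ by Moser's flow method \cite{Moser}. Consider
\[
\frac{du}{dt}=-\frac{u(1-u)P(u)}{1+t(1-u)\bigl(\theta P(u)+uP'(u)\bigr)},
\qquad 0\le t\le1 .
\]
For small $P$ the right side is holomorphic and small on $|u|\le K+1$. It is
real on the real axis and vanishes at $0$, $q$ and $1$. So the time-one map
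$\phi$ is holomorphic on $|u|\le K$, is real on the real axis, fixes these
three points, and tends uniformly to the identity as $P\to0$. The quantity
$\Omega(u)+tu^\theta P(u)$ is constant along solutions in $(0,1)$. Therefore
$u(z):=\phi(U(z))$ satisfies
\begin{equation}\label{eq:double}
\Psi(u(z))=2\Omega(z),\qquad 0<z<1 .
\end{equation}

Define
\[
F(z)=\Bigl(\frac{(1-q)z}{u(z)-q}\Bigr)^\nu=F_0(z)\,e^{-\nu\eta(U(z))},
\qquad \eta(\zeta)=\log\frac{\phi(\zeta)-q}{\zeta-q}.
\]
The function $\eta$ is holomorphic on $|\zeta|\le K$ and tends uniformly to 0
as $P\to0$. The $j$th Taylor coefficient of $\nu\eta\circ U$ is real and has
absolute value at most $\nu R_1^{-j}\sup|\eta|$. For small $P$ this is less
than $z_+^{-j}/j$ for all $j\ge1$. By (\ref{eq:F0}) and (\ref{eq:kappa}), all
Laurent coefficients of $F$ on $z_-<|z|<z_+$ are then positive.

\subsection{Finishing the proof}

Since $F(1)=1$, there is an integer-valued $Y$ with $\E z^Y=F(z)$. Put
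$X=b(Y-\nu)$. This variable has span $b$ and shift $a$. It satisfies
$\E R_0^{|X|/b}<\infty$ because $z_-<1/R_0<R_0<z_+$. Also
\[
G(z)=\Bigl(\frac{1-q}{u(z)-q}\Bigr)^\nu ,
\]
and $u'(1)=0$, so $X$ has mean 0.

It remains to compute the tilt. For $n\in N_c$ the function
\[
W_n(u)=\Bigl(\frac{1-q}{u-q}\Bigr)^{\nu n}\Psi'(u)
\]
is single-valued on $\{|u|<K\}\setminus[0,q]$. Its only singularity there is a
simple pole at $1$ with residue $-1$.

The map $U$ takes the upper half of the unit disc into the upper half-plane,
with $q<U(r)<1$ and $U(-r)<0$. So the image of the circle $|z|=r$ avoids
$[0,q]\cup\{1\}$, winds once around $[0,q]$, and does not wind around~$1$. For
small $P$ the same holds for its image under $u$. Differentiating
(\ref{eq:double}) and continuing around the circle gives
$2G^n\Omega'=W_n(u)\,u'$. By (\ref{eq:contour}) and the residue theorem,
\[
\frac1{2\pi i}\oint_{|u|=2}W_n(u)\,du=2\,\Prb(X[n]<0)-1=-T_n .
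\]
We evaluate the left side term by term. The part of $W_n$ coming from
$\Omega'$ is holomorphic for $|u|>1$ and is $O(u^{-2})$, so it contributes
nothing. For the same reason each $u^\theta P_m(u)$ may be replaced by
$(u-q)^{\nu m}$. Finally, for $m,n\in N_c$,
\[
\frac1{2\pi i}\oint_{|u|=2}(u-q)^{-\nu n}\,d(u-q)^{\nu m}
=\begin{cases}\nu n,& m=n,\\ 0,& m\ne n.\end{cases}
\]
Hence
\[
T_n=\nu n\,(1-q)^{\nu n}\,\delta_n\,\eps_n,\qquad n\in N_c,
\]
which completes the proof of Theorem~\ref{thm:main}. \qed

\section{Classes without a lattice correction}

In this section $c=0$ or $c=b/2$, and we prove Theorem~\ref{thm:sym}.

\subsection{Forcing arrival}

Suppose that $\int_1^\infty\omega(x)x^{-2}dx=\infty$. Choose $x_0\ge1$ so that
$x\omega'(x)$, taken with the right derivative, is nondecreasing for
$x\ge x_0$. It is unbounded, since otherwise $\omega=O(\log x)$. Let $x_j$ be
the least $x\ge x_0$ with $x\omega'(x)\ge j$.

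The function $x^je^{-\omega(x)}$ is nonincreasing beyond $x_j$, so it never
exceeds $x_j^j$. Thus $\E|X|^j\le x_j^j\,\E e^{\omega(|X|)}$. Moreover
\[
\sum_{j\ge1}\frac1{x_j}=\int_{x_0}^\infty\frac{\lfloor x\omega'(x)\rfloor}{x^2}\,dx
\ge\int_{x_0}^\infty\frac{\omega(x)-\omega(x_0)-1}{x^2}\,dx=\infty .
\]
As $x_j$ is nondecreasing, $\sum_j\mu_{2j}^{-1/(2j)}=\infty$. By Carleman's
criterion \cite[VII.3]{Feller}, this implies that the moments determine the
law of $X$. So if all odd moments vanish, then $X$ is symmetric and $T_n=0$.

Otherwise let $m\ge3$ be the order of the first nonzero odd moment, so that
$\im g(t)\sim At^m$ as $t\to0$, with $A\ne0$. On $[0,\pi]$ we have
$|g(t)|\le e^{-\delta t^2}$ for some $\delta>0$, and
$|\im g^n|\le n|g|^{n-1}|\im g|$. Substituting $t=\tau/\sqrt n$ in
(\ref{eq:sym}) and using dominated convergence gives
\[
\lim_{n\in N_c}n^{m/2-1}T_n
=\frac{2A}\pi\int_0^\infty\tau^{m-1}e^{-\sigma^2\tau^2/(2b^2)}\,d\tau\ne0 .
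\]
This proves part 1.

\subsection{Inserting the signs}

Now suppose that the integral converges, and take $\cS$ and $\chi$ from
Lemma~\ref{lem:class}. We will make $g$ run around a small circle, at a speed
that encodes the signs.

\begin{lemma}\label{lem:loop}
For any signs $\eps_n$ there is an $h\in\cS$, supported in $[0,6\pi]$, with
\[
\frac1\pi\int\im\bigl(h(y)^n\bigr)\,dy=3^{-n}\eps_n\qquad(n\ge1).
\]
\end{lemma}

\begin{proof}
The function
\[
\psi\mapsto\int_0^\psi\Bigl(1+\sum_{n\ge1}3^{-n}\eps_n\sin nv\Bigr)dv
\]
is real-analytic, has derivative at least $1/2$, and commutes with translation
by $2\pi$. Let $\psi(y)$ be its inverse. Then $e^{i\psi(y)}$ is real-analytic
with period $2\pi$. By a change of variable, the integral of $\sin n\psi(y)$
over a period is $\pi3^{-n}\eps_n$.

For $j=1,2$ put $h_j(y)=\chi(y)\chi(2\pi j-y)e^{i\psi(y)}$. Then $h_2$ is
obtained from $h_1$ by inserting one full period of $e^{i\psi}$ at $y=\pi$.
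Take
\[
h(y)=h_2(y)+\overline{h_1(y-4\pi)}.
\]
The two terms are never nonzero together, and in the integral of $\im h^n$
everything cancels except the inserted period.
\end{proof}

The function $y(t)=-\int_t^\pi k(v)\,dv$ is a real-analytic diffeomorphism
from $(0,\pi)$ onto $(-\infty,0)$. Put $H(t)=h(y(t)+7\pi)$ and
$H(-t)=\overline{H(t)}$ for $0<t<\pi$, and $H=0$ elsewhere. Then $H\in\cS$,
its support is a compact subset of $(-\pi,\pi)\setminus\{0\}$, and
$\widehat H$ is real. Also
\begin{equation}\label{eq:H}
\frac1\pi\int_0^\pi\im\bigl(H(t)^n\bigr)k(t)\,dt=3^{-n}\eps_n .
\end{equation}

\subsection{Making the coefficients positive}

Let $m(\xi)=e^{-\omega_1(2b|\xi|)}$. Choose a density $\varphi\in\cS$ with
short support, and put $Q=C\,|\widehat\varphi|^2*m$ for a large constant $C$.
By Lemma~\ref{lem:class}, both $\widehat H$ and $|\widehat\varphi|^2$ are
$O(m)$.

The function $Q$ is even, continuous and positive. For $|\xi|\ge1$ it is at
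least $Cm(\xi)\int_0^1|\widehat\varphi|^2$. So $Q>|\widehat H|$ everywhere if
$C$ is large. In the convolution one of the two arguments has absolute value
at least $|\xi|/2$, so
\begin{equation}\label{eq:Q}
Q(\xi)=O(e^{-\omega_1(b|\xi|)}).
\end{equation}
We have $Q=\widehat{H_0}$, where $H_0$ is real, even, and supported in the
difference set of the support of $\varphi$. Take that support so short that
$H_0$ is supported in $(-\pi,\pi)$, away from the support of $H$. Define
\[
\Prb(X=x)=\frac{Q(x/b)+\widehat H(x/b)}{H_0(0)},\qquad x\in a+b\Z .
\]
These numbers are positive. Expanding $e^{-iat/b}(H_0+H)$ in a Fourier series
on $[-\pi,\pi]$ shows that they sum to 1 and that
\[
g=(H_0+H)/H_0(0)\quad\mbox{on }[-\pi,\pi].
\]
The variable $X$ has span $b$ and shift $a$, and $\E e^{\omega(|X|)}<\infty$
by (\ref{eq:Q}). Its mean is 0 because $g$ is real near the origin. By
(\ref{eq:sym}) and (\ref{eq:H}),
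\[
T_n=\bigl(3H_0(0)\bigr)^{-n}\eps_n,\qquad n\in N_c .
\]
This completes the proof of Theorem~\ref{thm:sym}. \qed

\section{Consequences}

\subsection{The constant}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Classes with $2c\equiv0\bmod b$ are covered by Theorem~\ref{thm:sym} with
$\omega(x)=\lambda_0x$. Every other class has $b\ge3$. By
Theorem~\ref{thm:main} it suffices to show that $R\le e^{b\lambda_0}$, with
equality when $b=3$. The examples then come from $b=3$ and $a=c=1$.

If $b=3$ then $\gamma=1/3$, and the substitution $s=v^{-3}$ turns
(\ref{eq:R}) into
\[
\int_0^{R_+^{-1/3}}\frac{dv}{1-v^3}=\int_0^{R_-^{-1/3}}\frac{dv}{1+v^3}
=\frac\pi{\sqrt{27}}.
\]
So $R_-<R_+$, and $R=e^{3\lambda_0}=3.78\ldots$.

For $b\ge4$ we have $e^{b\lambda_0}>5.8$, and we claim that $R<5.6$ for every
$\gamma$. The number $R_-$ is the median of the law on $(0,\infty)$ with
density proportional to $s^{-\gamma}/(1+s)$. It decreases as $\gamma$
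increases, which proves the claim for $\gamma\ge1/3$. For $\gamma\le1/3$, use
$s^{-\gamma}\le(s-1)^{-\gamma}$ in (\ref{eq:R}) to get
\[
R_+\le1+\Bigl(\frac{\tan\pi\gamma}{\pi\gamma}\Bigr)^{1/\gamma}
\le1+\Bigl(\frac{\sqrt{27}}\pi\Bigr)^3<5.6 .
\]
The middle inequality holds because the power series of $\log(\tan x/x)$ has
nonnegative coefficients and no constant term.
\end{proof}

\subsection{Examples}

For span 4 and $c=1$ the minimum is attained by $R_+$ instead. The critical
exponent $\lambda=\frac14\log R$ solves
$\operatorname{artanh}e^{-\lambda}+\arctan e^{-\lambda}=\pi/2$, so
$\lambda=0.309\ldots$. Thus both constants in (\ref{eq:R}) are needed.

For span 1, take $\omega(x)=x/\log^p(x+e^p)$. If $p=1$, asymptopia always
arrives. If $p>1$, every sequence of signs occurs. Choosing all $\eps_n=0$
gives a variable with $T_n=0$ for all $n$ that is not symmetric, since $H$ is
not real.

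The construction also applies to several dice at once.

\begin{cor}\label{cor:tour}
Let $\omega$ be a weight with $\int_1^\infty\omega(x)x^{-2}dx<\infty$. For
$1\le i<j\le d$ and $n\ge1$ let $\eps_n^{ij}$ be arbitrary signs. There are
independent integer-valued $X_1,\ldots,X_d$, with identical moments and
$\E e^{\omega(|X_i|)}<\infty$, such that for all $i<j$ and all $n$,
\[
\sgn\bigl(\Prb(X_i[n]>X_j[n])-\Prb(X_i[n]<X_j[n])\bigr)=\eps_n^{ij}.
\]
\end{cor}

\begin{proof}
Work with $b=1$ and $c=0$. For $i<j$ build $H_{ij}$ satisfying (\ref{eq:H})
with the signs $\eps_n^{ij}$. Let $H_{ji}\in\cS$ be a real even cutoff,
compactly supported in $(-\pi,\pi)\setminus\{0\}$, that equals 1 on the
support of $H_{ij}$. By translating in the variable $y$, arrange that the
functions belonging to different pairs $\{i,j\}$ have disjoint supports.

Choose one $Q=\widehat{H_0}$ as above that exceeds
$\sum_{i\ne j}|\widehat{H_{ij}}|$, with $H_0$ supported away from all the
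$H_{ij}$. Let $X_i$ have characteristic function
$(H_0+\sum_{j\ne i}H_{ij})/H_0(0)$ on $[-\pi,\pi]$. These functions agree near
0, so the moments agree. For $i<j$ the characteristic function of $X_i-X_j$ is
$(H_0^2+H_{ij})/H_0(0)^2$, and (\ref{eq:sym}) gives the result.
\end{proof}

Three limitations should be noted.

\begin{enumerate}
\item The positive results give no bound on the arrival time. Bounds of the
kind proved in \cite{BGGH} would have to involve the first nonzero term of the
expansion.

\item Arbitrary signs on all classes at once are impossible when $b\ge3$ and
the third moment is finite. The values $L(c)$ are distinct, except that
$L(0)=L(b/2)$ for even~$b$, and asymptopia arrives wherever $L(c)\ne0$.

\item The constant $\lambda_0$ refers to integer-valued variables with
mean~0. A rational mean can be reduced to this case by an affine change, which
rescales the exponent. We have not treated irrational means, for which the
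lattice correction is itself not periodic in~$n$.
\end{enumerate}

\end{document}
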